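# Global Convergence Rates for Spectral Clustering with a Convex Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the minimization of $\operatorname{tr}(V^TLV)+g(V)$ over orthonormal $n\times p$ matrices, where the Laplacian $L$ is seen through unbiased samples of finite variance and $g$ is convex and Lipschitz. Collins et al. proved a local $O(1/\sqrt T)$ rate, assuming confined iterates and a nonexpansive projection. We give a modified stochastic gradient method that needs neither assumption and approaches the *global* minimum $f^*$. For rotation-invariant seminorm priors of any weight, the rate is $O(1/T)$ whenever $\lambda_{p+1}(L)>6f^*$, after an initial stage whose cost does not depend on $T$. For general $g$ and $L$, accuracy $\varepsilon$ takes $O(\varepsilon^{-2})$ samples and $O(\varepsilon^{-1-d/2})$ subgradients. Here $d$ is determined by $p$ and the number of small eigenvalues of $L$, and may be large. We prove that the exponent $1+d/2$ is optimal in high dimension, even for randomized algorithms.

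## 1 Introduction

Image collections often come with tags or user feedback suggesting that certain examples belong together. Collins, Liu, Xu, Mukherjee and Singh [6] encode such advice as a convex regularizer in a spectral clustering objective, which they minimize by projected stochastic gradient descent. Their Theorem 1 bounds the expected objective of an averaged iterate by the value at the limit of the run plus $O(1/\sqrt T)$.

That theorem assumes that the iterates stay in a small ball and that projection onto the nonconvex feasible set is nonexpansive there. It does not compare the limit with the optimum, and the averaged iterate need not be feasible.

Our **goal** is a stochastic method that: **a)** needs no assumption on its trajectory; **b)** returns a feasible point that competes with the global minimum; **c)** uses an optimal number of subgradients as a function of the accuracy. The **contribution** of this paper is such a method. Its cost is governed by the number $k$ of eigenvalues of $L$ below an explicit threshold. If $k=p$ and the prior is rotation invariant, the problem is equivalent to a single strongly convex program, and the rate improves to $O(1/T)$. Otherwise we solve a family of such programs in parallel. The family grows exponentially with $k$, and we show that exponential growth is unavoidable.

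**Related Work.** For general convex regularizers, the later guarantees that we know of concern stationarity. Stochastic subgradient methods reach an $\varepsilon$-stationary point in $O(\varepsilon^{-4})$ steps [8,14], and variance-reduced proximal methods use $O(\varepsilon^{-3})$ samples [22]. See [7] for recent retraction-free methods and [13] for a deterministic $\Omega(\varepsilon^{-4})$ lower bound on weakly convex problems. These results do not bound the gap to the global minimum.

Global results under orthogonality constraints need more structure. Chen et al. [5] give optimality certificates for a quadratic trace plus a linear term. Cai et al. [4] and Liang and Zhai [15] treat smooth perturbations that are small relative to an eigengap. The closest result in spirit is by Tang et al. [20], who prove that a semidefinite relaxation is exact when a quadratic term is small relative to the spectral gap of a linear term. We allow nonsmooth black-box regularizers, and our condition for group priors places no bound on their weight. It resembles the well-clusteredness condition of Peng et al. [19].

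Several of our tools are known. Negative squared-norm penalties on the convex hull appear in [16]. Enumerating a low eigenspace is a standard use of small threshold rank [1,10], and gridding the nonconvex directions goes back at least to Vavasis [21]. Part iii) of Theorem 1 combines these ideas directly. We also use the averaging scheme of [11], the estimator of [17], and lower-bound techniques from [3,18]. The new ingredients are the correction (4), which removes the need to enumerate directions normal to the constraint, and the matching lower bound.

## 2 Regularized Spectral Clustering Model

Let $L\ne0$ be positive semidefinite, for instance a sum of view-wise Laplacians. Its eigenvalues are $\lambda_1\le\dots\le\lambda_n$, and $\lambda_{n+1}:=\infty$. Let $S_{n,p}=\{V\in\mathbb R^{n\times p}:V^TV=I\}$. The problem is

$$f^*:=\min_{V\in S_{n,p}} f(V),\qquad f(V):=\operatorname{tr}(V^TLV)+g(V). \tag{1}$$

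We work on the convex hull $\mathcal B=\{V:\|V\|_2\le1\}$ of $S_{n,p}$. On $\mathcal B$, the defect $\tau(V):=p-\|V\|_F^2$ is nonnegative and vanishes exactly on $S_{n,p}$. A *polar factor* of $V$ is any $W$ with orthonormal columns such that $V=W(V^TV)^{1/2}$.

The function $g$ is convex on $\mathcal B$. A *query* at $V\in\mathcal B$ returns $g(V)$ and a subgradient $G(V)$ relative to $\mathcal B$. We assume that

$$N:=\sup_{\mathcal B}\|G(V)\|_F<\infty,\qquad\text{and put}\qquad \nu:=\sup_{\mathcal B}\|G(V)\|_2\le N.$$

Thus $|g(V)-g(V')|\le\nu\|V-V'\|_*$, where $\|\cdot\|_*$ is the nuclear norm.

**Group Priors.** Call $g$ *invariant* if $g(VR)=g(V)$ for all orthogonal $R$. Call it a *group prior* if it is also nonnegative and satisfies $g(sV)\ge s^2g(V)$ for $s\in[0,1]$ and $V\in S_{n,p}$. Every invariant seminorm qualifies. This includes the $\ell_{2,1}$ norm and the regularizer of [6] with Euclidean distances,

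$$g(V)=\lambda\sum_C\Big(\frac1{|C|}\sum_{i\in C}\|V_{i\cdot}-\bar v_C\|^2\Big)^{1/2}, \tag{2}$$

where $\lambda\ge0$ and $\bar v_C$ is the mean of the rows in group $C$.

**Admissible Scales.** A number $\kappa>0$ is *admissible* if at least one of the following holds:

- **(A)** $\kappa\ge\lambda_p+2\nu$;
- **(B)** $g$ is a group prior and $\kappa\ge f^*$.

Every instance has an admissible scale by (A), but (B) can give a much smaller one. Suppose $L$ is an unnormalized Laplacian and each group in (2) lies within one part of a partition $A_1,\dots,A_p$. The normalized indicator matrix then has $g=0$. Hence $f^*\le\sum_i\operatorname{cut}(A_i)/|A_i|$ for every weight $\lambda$.

## 3 Stochastic Gradient Descent Procedure

We receive i.i.d. symmetric samples $\hat L_t$ with mean $L$. Write $\Delta_t=\hat L_t-L$ and, as in [6],

$$\sigma^2:=\max_{V\in S_{n,p}}\mathbb E\|\Delta_tV\|_F^2<\infty,\qquad M:=\max_{V\in S_{n,p}}\|LV\|_F.$$

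By convexity, the maxima over $\mathcal B$ are the same.

The method takes an admissible $\kappa$, an integer $k\in[p,n]$, and parameters $(\omega,\mu)$ from one of two regimes:

- *wide gap:* $\omega=\kappa$ and $\mu=6\kappa$;
- *narrow gap:* any $\omega>0$ and $\mu=\kappa+2\omega$.

**Stage 1: A Coarse Subspace.** From $T_0$ samples, compute $U\in S_{n,k}$ as in Lemma 1. With $P=UU^T$, all that we need is

$$L+\tfrac\omega2I\succeq\mu(I-P). \tag{3}$$

**Stage 2: Corrected Descent.** Define

$$\psi_0(x)=\begin{cases}\sqrt{1-x^2},&|x|\le\frac12,\\ (2-|x|)/\sqrt3,&|x|>\frac12,\end{cases}\qquad \psi(Z)=\sum_{i=1}^p\psi_0(s_i(Z)),$$

where the $s_i(Z)$ are singular values. For an *anchor* $Q\in\mathbb R^{k\times p}$, define the correction

$$c_Q(V)=6\kappa\big[\psi((I-P)V)-\langle Q,U^TV\rangle\big]-\kappa\tau(V)\qquad\text{(wide gap)}, \tag{4}$$

$$c_Q(V)=(\kappa+\omega)\tau(V)+\mu\|U^TV-Q\|_F^2\qquad\text{(narrow gap)}. \tag{5}$$

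Lemma 5 supplies $K$ anchors at a chosen resolution $r>0$. Each anchor has its own thread, which starts at $V_1=0$ and performs $T$ updates

$$V_{t+1}=\mathcal P_{\mathcal B}\Big(V_t-\gamma_t\big(2\hat L_tV_t+G(V_t)+\nabla c_Q(V_t)\big)\Big),\qquad\gamma_t=\frac2{\omega(t+1)}. \tag{6}$$

All threads share the same samples. The projection $\mathcal P_{\mathcal B}$ clips singular values at one, and it is nonexpansive because $\mathcal B$ is convex. An update costs one query, one product $\hat L_tV_t$, and $O(npk)$ further operations, counting a thin SVD as $O(np^2)$. The thread returns a polar factor $W_Q$ of

$$\bar V=\frac2{T(T+1)}\sum_{t=1}^TtV_t.$$

**Stage 3: Ranking.** If $K=1$, output $\hat V=W_Q$. Otherwise estimate every $f(W_Q)$ from $T$ fresh samples as in Lemma 2, and output a candidate $\hat V$ with the lowest estimate.

### 3.1 Global Convergence of Stochastic Gradient

Define

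$$\Gamma:=(2M+N+4\mu\sqrt p)^2+4\sigma^2,\qquad\chi:=1+\frac{\|L\|_2+\nu}\omega,\qquad b:=\lceil\log_2(4K)\rceil,$$

$$d:=\begin{cases}p(k-p)&\text{for invariant }g,\\ p(k-p)+p(p-1)/2&\text{for general }g.\end{cases} \tag{7}$$

**Theorem 1.** *Let $\kappa$ be admissible, suppose $\lambda_{k+1}\ge\mu$, and let $\delta\in(0,1)$. Take $T_0=\lceil32(M^2+\sigma^2)\omega^{-2}\log(2n/\delta)\rceil$. With probability at least $1-\delta$ over Stage 1, the output $\hat V\in S_{n,p}$ satisfies the following bounds, where expectations are over Stages 2 and 3.*

***i)*** *In the wide-gap regime with $g$ invariant and $k=p$, so that $\lambda_{p+1}\ge6\kappa$, one thread suffices, and for all $T\ge1$,*

$$\mathbb Ef(\hat V)-f^*\le\frac{2\chi\Gamma}{\kappa T}.$$

*Moreover, $f+c_I$ is strongly convex on $\mathcal B$, and the solutions of (1) are exactly the right rotations of its minimizer.*

***ii)*** *In the wide-gap regime with any $g$ and $k$, so that $\lambda_{k+1}\ge6\kappa$, there are $K\le2(1+13\sqrt p/r)^d$ threads, and for all $T\ge b$,*

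$$\mathbb Ef(\hat V)-f^*\le\chi\Big(\frac{2\Gamma}{\omega T}+\mu r^2\Big)+15\sigma\sqrt{\frac{\min\{pb,n\}}T}. \tag{8}$$

***iii)*** *In the narrow-gap regime, so that only $\lambda_{k+1}\ge\kappa+2\omega$ is required, (8) holds for all $T\ge b$ with $K\le(1+2\sqrt p/r)^{kp}$ threads.*

Part ii) applies to every instance: take $\kappa$ from (A) and let $k$ count the eigenvalues below $6\kappa$. Setting $r=T^{-1/4}$ gives a global $O(1/\sqrt T)$ rate for each fixed instance, using $O(T^{d/4})$ threads.

The proof also allows Stages 2 and 3 to have different lengths, since the first term of (8) comes from Stage 2 and the last from Stage 3. Expected accuracy $\varepsilon$ then needs $O(\varepsilon^{-d/2})$ threads with $O(1/\varepsilon)$ updates each, and $O(\varepsilon^{-2})$ ranking samples. This is $O(\varepsilon^{-1-d/2})$ queries in total.

For a group prior with $\lambda_{p+1}>6f^*$, part i) applies with $\kappa=\lambda_{p+1}/6$ when $p<n$. Any feasible point of value at most $\kappa$ certifies that this choice is admissible.

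### 3.2 Sampling

Averaging $m$ independent samples divides $\sigma^2$ by $m$. As long as the variance dominates $\Gamma$, the error in part i) is therefore $O(1/(mT))$. The corresponding local bound in [6] is $O(1/\sqrt{mT})$. We now specify Stages 1 and 3, both of which need only finite variance.

**Lemma 1.** *Let $v=M^2+\sigma^2$, $\theta=\omega/(4v)$ and $\eta(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$. Let $U$ contain the $k$ lowest eigenvectors of*

$$\bar L=\frac1{\theta T_0}\sum_{t=1}^{T_0}\eta(\theta\hat L_t),$$

*where $\eta$ acts on eigenvalues. If $\lambda_{k+1}\ge\mu$, then (3) holds with probability at least $1-\delta$.*

*Proof.* We have $\|\mathbb E\hat L_t^2\|_2=\|L^2+\mathbb E\Delta_t^2\|_2\le v$. Under this bound, Minsker's inequality [17, Theorem 3.1] states that

$$\Pr(\|\bar L-L\|_2\ge x)\le2n\exp\big(-T_0(\theta x-\theta^2v/2)\big).$$

At $x=\omega/4$ the right side is at most $\delta$. Outside this event, Weyl's inequality shows that $\bar L+\frac\omega4I$ is positive semidefinite, with all eigenvalues after the $k$th at least $\mu$. Hence $L+\frac\omega2I\succeq\bar L+\frac\omega4I\succeq\mu(I-P)$. ∎

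Any upper bound on $v$ may be used in $\theta$ and $T_0$.

**Lemma 2.** *Fix $W_1,\dots,W_K\in S_{n,p}$ and $T\ge b$. Using $T$ samples and $K$ queries, one can select a candidate $\hat V$ with*

$$\mathbb Ef(\hat V)\le\min_jf(W_j)+15\sigma\sqrt{\min\{pb,n\}/T}.$$

*Proof.* The estimate $\operatorname{tr}(W_j^T\hat L_tW_j)+g(W_j)$ is unbiased and has variance at most $p\sigma^2$. Choosing the lowest of any set of estimates loses at most twice their largest error.

If $pb\le n$, take the median of $b$ block means, each over $\lfloor T/b\rfloor$ samples. A block mean has standard deviation at most $a=\sigma\sqrt{2pb/T}$. The median errs by more than $xa$ only if at least half the blocks do. By Chebyshev's inequality and a union bound over sets of blocks, this has probability at most $(2/x)^b$ for $x\ge1$. The expected largest error is thus at most

$$a\Big(4+K\int_4^\infty(2/x)^b\,dx\Big)=a\Big(4+\frac{4K2^{-b}}{b-1}\Big)\le5a.$$

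The claim follows because $10\sqrt2\le15$.

If $pb>n$, use the plain mean. Every error is at most $\sqrt p\,\|\bar\Delta\|_F$, where $\bar\Delta$ is the average of the $\Delta_t$. Since $\sigma^2$ is the sum of the $p$ largest eigenvalues of $\mathbb E\Delta_t^2$, we have $\mathbb E\|\bar\Delta\|_F^2\le n\sigma^2/(pT)$. The expected loss is at most $2\sigma\sqrt{n/T}$. ∎

## 4 Convex Reformulation and Proof of Theorem 1

We first show that an admissible $\kappa$ is an exact penalty parameter.

**Lemma 3.** *If $\kappa$ is admissible, then $f+\kappa\tau\ge f^*$ on $\mathcal B$, and every solution $V^*$ of (1) satisfies $V^{*T}LV^*\preceq\kappa I$.*

*Proof. Case (A).* Let $V\in\mathcal B$, and let $x$ be a unit eigenvector of $V^TV$ with eigenvalue $s^2$, where $0\le s\le1$. Write $Vx=sw$, with $w$ a unit vector orthogonal to the subspace $V(x^\perp)$, and put $q=w^TLw$. For any unit $u\perp V(x^\perp)$, the matrix $V_u=V+(u-sw)x^T$ satisfies

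$$V_u^TV_u=V^TV+(1-s^2)xx^T,\qquad f(V_u)-f(V)\le u^TLu-s^2q+\nu\|u-sw\|.$$

We consider two choices of $u$. The first is $u=w$. For the second, since $\dim V(x^\perp)\le p-1$, we may take $u$ in the span of the $p$ lowest eigenvectors of $L$, with $u^Tw\ge0$. The respective increases in $f$ are at most

$$(1-s^2)q+\nu(1-s)\qquad\text{and}\qquad\lambda_p-s^2q+\sqrt2\,\nu. \tag{9}$$

Averaging these with weights $s^2$ and $1-s^2$ cancels $q$. So one of the choices increases $f$ by at most

$$(1-s^2)\Big(\lambda_p+\sqrt2\,\nu+\frac{\nu s^2}{1+s}\Big)\le(1-s^2)\kappa,$$

while decreasing $\tau$ by $1-s^2$. Repeating this along an eigenbasis of $V^TV$ reaches $S_{n,p}$ without increasing $f+\kappa\tau$, which proves the first claim.

At $V=V^*$, every unit $x$ is allowed and $s=1$. Optimality makes the second quantity in (9) nonnegative, so $q\le\kappa$.

*Case (B).* Write $V=WH$ with $W\in S_{n,p}$ and $H=(V^TV)^{1/2}$, and let $s$ be the least eigenvalue of $H$. If $s>0$, then $sH^{-1}$ is a contraction, and hence a convex combination of orthogonal matrices. Since $f$ is convex and invariant,

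$$f(V)\ge f(V\cdot sH^{-1})=f(sW)\ge s^2f(W)\ge s^2f^*.$$

If $s=0$, the inequality $f(V)\ge s^2f^*$ holds because $f\ge0$. The first claim follows from $s^2\ge1-\tau(V)$ and $0\le f^*\le\kappa$. The second follows from $\operatorname{tr}(V^{*T}LV^*)\le f^*\le\kappa$. ∎

The next lemma is the central step. The correction dominates the exact penalty, yet it makes the objective strongly convex. It also vanishes at a solution when the anchor is chosen correctly.

**Lemma 4.** *Assume (3), and let $\kappa$ be admissible. Let $Q\in S_{k,p}$ in the wide-gap regime, and $\|Q\|_2\le1$ in the narrow-gap regime. Then the following hold on $\mathcal B$.*

*(a) The function $\operatorname{tr}(V^TLV)+c_Q(V)$ is differentiable and $\omega$-strongly convex, and $\|\nabla c_Q\|_F\le4\mu\sqrt p$.*

*(b) $c_Q\ge(\kappa+\omega)\tau$.*

*(c) Every solution $V^*$ satisfies $c_Q(V^*)\le\mu\|Q-Q^*\|_F^2$. Here $Q^*$ is the polar factor of $U^TV^*$ in the wide-gap regime, and $Q^*=U^TV^*$ in the narrow-gap regime.*

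*Proof. Wide gap.* Write $Y=U^TV$ and $Z=(I-P)V$.

(a) The function $\psi_0$ is even and $C^1$, with $|\psi_0'|\le1/\sqrt3$. Away from $\pm\frac12$ we have $\psi_0''\ge-(4/3)^{3/2}>-2$, so $\psi_0(x)+x^2$ is convex.

By a theorem of Lewis [12], summing an even differentiable convex function over the singular values gives a differentiable convex matrix function. Its gradient is obtained by applying the scalar derivative to the singular values in an SVD. Hence $\psi(Z)+\|Z\|_F^2$ is convex and $\|\nabla\psi\|_F\le\sqrt{p/3}$.

Up to an affine function, $\operatorname{tr}(V^TLV)+c_Q(V)$ equals

$$\operatorname{tr}\!\big(V^T[L+\tfrac\kappa2I-6\kappa(I-P)]V\big)+6\kappa\big[\psi(Z)+\|Z\|_F^2\big]+\tfrac\kappa2\|V\|_F^2.$$

The first term is convex by (3), so the sum is $\kappa$-strongly convex. Also $\|\nabla c_Q\|_F\le(6/\sqrt3+6+2)\kappa\sqrt p\le4\mu\sqrt p$.

(b) Put $S=(I-Z^TZ)^{1/2}$ and $H=(Y^TY)^{1/2}$. Then $S^2-H^2=I-V^TV\succeq0$, so $S\succeq H$ by operator monotonicity of the square root. Since $S+H\preceq2I$,

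$$\tau(V)=\operatorname{tr}\big((S-H)(S+H)\big)\le2\operatorname{tr}(S-H).$$

A concave function lies below its tangents, so $\psi_0(x)\ge\sqrt{1-x^2}$ on $[0,1]$ and $\psi(Z)\ge\operatorname{tr}S$. Moreover $\langle Q,Y\rangle\le\|Y\|_*=\operatorname{tr}H$. Therefore $c_Q\ge3\kappa\tau-\kappa\tau=(\kappa+\omega)\tau$.

(c) At $V=V^*$, (3) and Lemma 3 give $6\kappa Z^TZ\preceq\frac32\kappa I$, that is, $\|Z\|_2\le\frac12$. Thus $\psi(Z)=\operatorname{tr}S$. Also $\tau(V^*)=0$ and $Y=Q^*S$, with $S$ invertible. It follows that

$$c_Q(V^*)=6\kappa\operatorname{tr}\big((I-Q^TQ^*)S\big)=3\kappa\operatorname{tr}\big((Q-Q^*)^T(Q-Q^*)S\big)\le3\kappa\|Q-Q^*\|_F^2.$$

*Narrow gap.* Parts (b) and (c) are immediate from (5). For (a), the matrix of the quadratic part is $L+\mu P-(\kappa+\omega)I$, which is at least $\frac\omega2I$ by (3). Finally, $\nabla c_Q=2(\mu P-(\kappa+\omega)I)V-2\mu UQ$, and each of the two terms has norm at most $2\mu\sqrt p$. ∎

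**Lemma 5.** *There are anchor sets of the sizes stated in Theorem 1, depending only on $k$, $p$, $r$, the regime and whether $g$ is invariant, with the following property. For every $U$ satisfying (3), some anchor $Q$ and some solution $V^*$ have $\|Q-Q^*\|_F\le r$. In case i), the single anchor $I$ equals $Q^*$ for a suitable rotation of any solution.*

*Proof.* By the usual volume bound, a subset of a Euclidean ball of radius $\varrho$ in dimension $D$ contains an $r$-net of size at most $(1+2\varrho/r)^D$. In the narrow-gap regime, apply this to the $k\times p$ contractions, with $\varrho=\sqrt p$.

In the wide-gap regime, let $E$ be the first $p$ columns of $I_k$. By the principal-angle description of subspaces [9], every element of $S_{k,p}$ has the form

$$\exp\begin{pmatrix}0&-B^T\\B&0\end{pmatrix}E\,R,\qquad B\in\mathbb R^{(k-p)\times p},\quad\|B\|_2\le\frac\pi2,$$

with $R$ orthogonal. Write $R=\exp(A)\Sigma$, where $A$ is skew-symmetric, $\|A\|_2\le\pi$, and $\Sigma\in\{I,\operatorname{diag}(-1,1,\dots,1)\}$.

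The exponential is 1-Lipschitz in Frobenius norm on skew-symmetric matrices. So for fixed $\Sigma$, the parametrization is $\sqrt3$-Lipschitz in $(B,A)$. This pair lies in a ball of radius $\pi\sqrt{5p}/2$ in dimension $p(k-p)+p(p-1)/2$. An $(r/\sqrt3)$-net of the parameters gives at most $2(1+\pi\sqrt{15p}/r)^d$ anchors, and $\pi\sqrt{15}<13$.

If $g$ is invariant, then $V^*R^T$ is also a solution, and the polar factor of $U^TV^*R^T$ is $Q^*R^T$. We may therefore take $R=I$ and cover only $B$. When $k=p$, this leaves $Q^*=I$. ∎

*Proof of Theorem 1.* Condition on a matrix $U$ satisfying (3), which Lemma 1 provides with probability at least $1-\delta$. Take $Q$ and $V^*$ from Lemma 5, and put $\Phi=f+c_Q$. By Lemma 4,

$$\Phi(V^*)\le f^*+\mu r^2,\qquad\text{and}\qquad\Phi(V^*)=f^*\ \text{ in case i)}. \tag{10}$$

We analyze the thread of $Q$ as in [11]. Given $V_t$, the direction in (6) has a subgradient of $\Phi$ as its mean, and its second moment is at most $\Gamma$. Let $D_t=\mathbb E\|V_t-V^*\|_F^2$. Nonexpansiveness and strong convexity give

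$$D_{t+1}\le(1-\omega\gamma_t)D_t-2\gamma_t\,\mathbb E[\Phi(V_t)-\Phi(V^*)]+\gamma_t^2\Gamma.$$

Substituting $\gamma_t$ and multiplying by $t$ yields

$$t\,\mathbb E[\Phi(V_t)-\Phi(V^*)]\le\frac\Gamma\omega+\frac\omega4\big[t(t-1)D_t-t(t+1)D_{t+1}\big].$$

The bracket telescopes when summed over $t$. By Jensen's inequality,

$$\mathbb E\Phi(\bar V)-\Phi(V^*)\le\frac{2\Gamma}{\omega(T+1)}. \tag{11}$$

Next we bound the cost of rounding. Put $e=\Phi(\bar V)-f^*$. Lemmas 4(b) and 3 give

$$e\ge f(\bar V)+(\kappa+\omega)\tau(\bar V)-f^*\ge\omega\,\tau(\bar V).$$

In particular $f(\bar V)-f^*\le e$. Write $\bar V=W_QH$ with $0\preceq H\preceq I$. Then

$$f(W_Q)-f(\bar V)\le\operatorname{tr}\big(W_Q^TLW_Q(I-H^2)\big)+\nu\operatorname{tr}(I-H)\le(\|L\|_2+\nu)\,\tau(\bar V).$$

Hence $f(W_Q)-f^*\le\chi e$. Combining this with (10) and (11) proves the rate in i). Applying Lemma 2, conditionally on Stage 2, proves ii) and iii).

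Finally, consider case i). Lemmas 3 and 4(b) give $\Phi\ge f^*$ on $\mathcal B$. By Lemmas 4(c) and 5, equality holds at a rotation of each solution of (1). The strongly convex function $\Phi$ has only one minimizer, so all solutions are rotations of it. Conversely, all its rotations are solutions by invariance. ∎

## 5 Lower Bounds

We now show that the exponent $1+d/2$ is optimal, and that the requirement $\lambda_{k+1}>\kappa$ in part iii) cannot in general be weakened by a constant factor. In this section an algorithm may be randomized and knows $L$ exactly. It learns about $g$ through queries in $\mathcal B$, where the choice of subgradient is part of the instance. It is *$\varepsilon$-accurate* on a family if, on every member, it returns $V\in S_{n,p}$ with $f(V)\le f^*+\varepsilon$ with probability at least $1/2$.

**Theorem 2.** ***i)*** *Fix $k\ge p\ge1$ and either the invariant or the general class, with $d$ as in (7). There is $c=c(k,p)>0$ such that the following holds for $0<\varepsilon\le c$. For some $n$, there are a graph Laplacian with $\lambda_k=0$ and $\lambda_{k+1}=\lambda_n=6$, and a family of regularizers in the class with $N\le\frac12$, on which every $\varepsilon$-accurate algorithm needs at least $c\,\varepsilon^{-1-d/2}$ queries.*

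***ii)*** *Let $p=1$, $n\ge2$ and $0<\alpha\le\frac14$. There are a graph Laplacian with $\lambda_2=\lambda_n=1$, and a family of norms $g$ with $N\le2$ and $f^*\le1+2\alpha$, on which every $\alpha$-accurate algorithm needs at least $\frac14e^{(n-1)\alpha^2/2}-1$ queries.*

In i), $\kappa=1$ is admissible by (A), so Theorem 1 and Markov's inequality match the bound up to a factor depending only on $k$ and $p$. The case $d=0$ shows that the $1/T$ rate is optimal under the hypotheses of Theorem 1 i). In ii), $\kappa=1+2\alpha$ is admissible by (B), and $\lambda_2/\kappa$ can be arbitrarily close to one.

*Proof of i).* We place about $\varepsilon^{-d/2}$ cells in the low eigenspace. Only one cell contains points of negative value, and testing a cell requires learning about $1/\varepsilon$ hidden signs.

*Construction.* Let the columns of $U$ be the normalized indicators of $k$ equal blocks. Then $L=6(I-UU^T)$ is the Laplacian of $k$ disjoint weighted cliques. Set $X(V)=U^TV$ for the general class and $X(V)=U^TVV^TU$ for the invariant class. For a constant $\beta=\beta(k,p)\in(0,1]$ fixed below, put

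$$r^2=16\varepsilon/\beta,\qquad a=r^2/2,\qquad m=\lfloor\beta/(24a)\rfloor.$$

Take $\varepsilon$ small enough that $r\le1$ and $m\ge1$.

The set $\{X(UQ):Q\in S_{k,p}\}$ is a compact manifold of dimension $d$. It therefore contains $J\ge c'(k,p)\,r^{-d}$ points $X_j=X(UQ_j)$ at mutual Frobenius distance at least $4r$. Take $n\ge k+Jm$ divisible by $k$, and choose orthonormal vectors $e_{ji}\perp\operatorname{range}U$ for $j\le J$ and $i\le m$. Let $w_j$ be the first column of $UQ_j$, and define

$$\rho_j(V)=\|X(V)-X_j\|_F,\qquad z_{ji}(V)=e_{ji}^TVV^Tw_j.$$

An instance consists of signs $\xi_{ji}\in\{\pm1\}$ and an index $j^*$. Its *pieces* are

$$\phi_0=-\sum_j(r-\rho_j)_+^2,\qquad\phi_{ji}=\xi_{ji}z_{ji}-(\rho_j-r)_+^2,\qquad\phi_j=-(\rho_j-r)_+^2\quad(j\ne j^*).$$

Let $\phi$ be the maximum of all the pieces, and put $g=\beta(\phi-C\tau)$.

*Convexity.* The term $(\rho_j-r)_+^2$ is the squared distance from $X(V)$ to the closed $r$-ball around $X_j$. Likewise, $-\phi_0$ is the squared distance to the complement of the union of the open balls. Each piece is therefore, on $\mathcal B$, a maximum of polynomials of the form

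$$\zeta z_{ji}(V)-\|X(V)-Y\|_F^2,\qquad\zeta\in\{0,\pm1\},\quad\|Y\|_F\le\sqrt p+1.$$

Their gradients and Hessians are bounded on $\mathcal B$ by a constant $C=C(k,p)$. Indeed, $X$ depends only on the $k\times p$ matrix $U^TV$, and each $z_{ji}$ is a quadratic form of norm at most one. With this $C$, the function $g$ is convex. A maximizing polynomial gives a subgradient of norm at most $\beta C(1+2\sqrt p)$, which is at most $\frac12$ for a suitable $\beta$. In the invariant case, $g$ depends only on $VV^T$.

*The optimum.* Modify $UQ_{j^*}$ by replacing its first column with

$$\sqrt{1-ma^2}\,w_{j^*}-a\sum_i\xi_{j^*i}e_{j^*i}.$$

The resulting $V$ is feasible, and $\rho_{j^*}\le ma^2\le r^2/48$. Thus $\phi_0\le-r^2/4=-a/2$ and $\phi_{j^*i}=-a\sqrt{1-ma^2}\le-a/2$. For $j\ne j^*$ we have $z_{ji}=0$ and $\rho_j\ge3r$, so the remaining pieces are also at most $-a/2$. Hence

$$f^*\le6ma^2-\beta a/2\le-\beta a/4=-2\varepsilon.$$

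At an $\varepsilon$-optimal feasible point, all pieces are therefore negative. From $\phi_0<0$ we get $\rho_j<r$ for some $j$. This index must be $j^*$, since otherwise $\phi_j=0$.

*The oracle.* At a query $V$, give each *sign item* $(j,i)$ the score $|z_{ji}|-(\rho_j-r)_+^2$, and each *cell item* $j$ the score $-(\rho_j-r)_+^2$. The scores do not depend on the instance. Scan the items by decreasing score, breaking ties in a fixed order with sign items first.

- At $(j,i)$, inspect $\xi_{ji}$, and stop if $\xi_{ji}z_{ji}\ge0$.
- At $j$, inspect whether $j=j^*$, and stop if it is not.

The scan stops only at a piece that equals its score, and later pieces cannot exceed that score. So $\phi$ is attained by $\phi_0$ or by a scanned piece. The oracle answers from such a piece by a fixed rule. Its answer depends only on $V$ and the inspected data.

*Counting.* Draw the signs and $j^*$ independently and uniformly. By averaging, it suffices to consider a deterministic algorithm with $q$ queries. Treat its output as one more query. If the output is $\varepsilon$-optimal, then cell item $j^*$ has score zero and all pieces are negative, so the final scan reaches that item.

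A sign inspected for the first time stops the scan with conditional probability at least $\frac12$. The expected number of distinct inspected signs is thus at most $2(q+1)$. A cell item is reached only after all its $m$ signs, so the number $F$ of distinct inspected cell items has $\mathbb EF\le2(q+1)/m$.

Until cell item $j^*$ is reached, the run agrees with the run in which every cell test answers "no". That run is independent of $j^*$. So $j^*$ is among the first $\ell$ distinct inspected cells with probability at most $\ell/J$. Taking $\ell=\lfloor J/4\rfloor$ and using Markov's inequality,

$$\Pr(\text{success})\le\frac\ell J+\Pr(F\ge\ell+1)\le\frac14+\frac{8(q+1)}{mJ}.$$

Success with probability $\frac12$ requires $q+1\ge mJ/32=\Omega_{k,p}(\varepsilon^{-1-d/2})$. ∎

*Proof of ii).* Let $u=\mathbf 1/\sqrt n$ and $L=I-uu^T$. For a unit vector $w\perp u$, define the norm

$$g_w(x)=(1+4\alpha)\max\{y^Tx:\ \|y\|\le1,\ |y^Tw|\le\alpha\},$$

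and let the oracle return the subgradient $0$ at $x=0$. Then $f^*\le f(w)=1+(1+4\alpha)\alpha\le1+2\alpha$.

If $|w^Tx|<\alpha\|x\|$, then $g_w$ agrees near $x$ with $g_0=(1+4\alpha)\|\cdot\|$. Such a unit vector has $f(x)\ge1+4\alpha$, so it is not $\alpha$-optimal.

Draw $w$ uniformly, and run the algorithm against $g_0$. Its $q$ queries and its output are independent of $w$. By the spherical cap bound [2], each fixed $x\ne0$ satisfies $|w^Tx|\ge\alpha\|x\|$ with probability at most $2e^{-(n-1)\alpha^2/2}$. If none of the nonzero points among these $q+1$ does so, the run against $g_w$ is identical and fails. Hence $2(q+1)e^{-(n-1)\alpha^2/2}\ge\frac12$. ∎

## 6 Conclusion

With a coarse subspace estimate and an explicit correction term, stochastic gradient descent solves regularized spectral clustering globally, without assumptions on its trajectory. For an invariant prior with $\lambda_{p+1}\ge6\kappa$, one run converges at the optimal rate $O(1/T)$, and for group priors $\kappa$ can be any positive upper bound on $f^*$. With $k$ eigenvalues below $6\kappa$, the worst-case query complexity has exponent exactly $1+d/2$, so the method is practical only when $d$ is small. These guarantees concern the corrected procedure rather than the original iteration of [6]. We do not claim that the constant 6, the sample counts, or the factors depending on $k$ and $p$ are optimal.
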